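\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\W}{\mathbb W}
\newcommand{\G}{\mathbb G}
\newcommand{\B}{\mathcal B_Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Regret Constant of $\alpha$-Expected Welfare Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Qi and Xu (2025) show that the debiased $\alpha$-expected welfare maximization rule has regret at most a constant times $\sqrt{\VC/n}$. This paper characterizes that constant for policy classes of growing dimension. We bound it by an explicit functional of the randomized policies that arise as weak limits of near-optimal rules. For every non-exceptional distribution with atomless covariates, the largest value of the functional equals the worst-case constant up to a factor of 8. Our bound is always at least 68 times smaller than the earlier one, and it is zero for sieves under non-exceptional distributions. With $q$ moments, the worst-case constant has exact order $\sqrt{\min\{q,\log(1/\alpha)\}/\kappa}\,\alpha^{-1/2-1/q}$, where $\kappa$ is the overlap bound. For outcomes in $[0,1]$, it is asymptotically equal to $\sqrt{2\log(1/\alpha)/(\kappa\alpha)}$ as $\alpha\to0$.
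\end{abstract}

\section{Introduction}

\subsection{Motivation}

A planner concerned with the disadvantaged may rank treatment rules by the mean outcome of the lowest $\alpha$-fraction of the population. Fan, Qi and Xu (2025), henceforth FQX, maximize a doubly robust estimate of this criterion over a class $\Pi_n$ and call the result the $\alpha$-EWM rule. Their main result, Theorem 4.1, states that
\begin{equation}\label{eq:fqx}
\limsup_{n\to\infty}\frac{\E[\Reg(\widehat\pi_n)]}{\sqrt{\VC(\Pi_n)/n}}
\le\frac{30}{\alpha}\sqrt{\Xi+\Xi^\dagger}
+72\sqrt{\Big(\frac{3+2/\kappa}{\alpha}+1\Big)^2+\frac{\Xi}{\alpha^2}},
\end{equation}
where $\Xi$ and $\Xi^\dagger$ are second moments of scores, maximized over all candidate cutoffs.

The left side of \eqref{eq:fqx} describes how the cost of learning depends on the population, the policy class and $\alpha$. The right side misses much of this dependence. It ignores which policies compete for the optimum, and it exceeds $144/(\kappa\alpha)$ however light the tails are. For instance, take outcomes in $[0,1]$, $\kappa=1/3$ and $\alpha=0.1$. The right side is above $6{,}500$, while we show that for classes of growing dimension the left side is at most $19$.

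\subsection{Main Contributions}

We keep the estimator of FQX and obtain four results.

First, when $\VC(\Pi_n)\to\infty$, the right side of \eqref{eq:fqx} can be replaced by $\alpha^{-1}\sup\Lambda(p,\eta)$. Here $\Lambda$ is explicit, and the supremum runs over weak limits of near-optimal policies and their cutoffs. The new constant never exceeds $3\sqrt\Xi/(2\alpha)$. It vanishes when the limits are deterministic, and the regret is then $o(\sqrt{\VC(\Pi_n)/n})$. For classes whose dimension need not diverge, we obtain the constant $7\sqrt{\Xi+\Xi^\dagger}/(2\alpha)$.

Second, we give lower bounds that hold distribution by distribution. They match $\Lambda$ within a factor of $8$ in general and within $3/2$ when the limit is a fair lottery. The factor tends to one when the limit is a lottery with a small treatment probability.

Third, we determine the worst-case dependence on $\alpha$ and $\kappa$ under every moment condition of order $q\ge2$. For bounded outcomes we find the exact leading constant as $\alpha\to0$.

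Fourth, the results allow $\VC(\Pi_n)=o(n)$, in place of $\VC(\Pi_n)\le n^b$ with $b<1/2$. The nuisance error need only be $o(\sqrt{\VC(\Pi_n)/n})$.

Sections \ref{sec:model} and \ref{sec:est} set out the model and the estimator. Section \ref{sec:upper} gives the upper bounds, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:end} concludes. Proofs are in the Appendix.

\subsection{Related Literature}

\paragraph{Regret for Mean Welfare.}
Kitagawa and Tetenov (2018) and Athey and Wager (2021) establish the rate $\sqrt{\VC/n}$. Luedtke and Chambaz (2020) show that regret can be $o(n^{-1/2})$ when the distribution and the class are both fixed. Corollary \ref{cor:zero} is a counterpart for growing classes and tail welfare.

\paragraph{Regret for Tail Criteria.}
The closest work is FQX; Qi, Pang and Liu (2023) had earlier used the same criterion for individualized rules. Burgh and Melo (2026) study the lower tail of bounded conditional mean welfare under selection on unobservables, and find the minimax order $\sqrt{\VC/(\alpha n)}$ up to logarithms. Wan, Li and Wu (2026) treat Lipschitz risk functionals with a pessimistic rule, also up to logarithms. Mulumudi et al.\ (2026) study tail risk minimization with heavy-tailed losses. In classification, Hanneke, Larsen and Zhivotovskiy (2024) show that rules confined to the class lose a logarithmic factor when errors are rare, and Mathiasen, Qian and Zhivotovskiy (2026) give an optimal rule that leaves the class. Our examples with small treatment probabilities adapt the lower-bound idea of Hanneke et al.

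\paragraph{Gaussian Suprema and Information.}
Liu (2025, 2026) and Zadik (2026) characterize Gaussian suprema through information and estimation integrals. The preprints arXiv:2612.31552 and arXiv:2612.49174 give comparisons of this kind with explicit or sharp constants. Lemma \ref{lem:info} belongs to this line of work. We prove it for completeness and claim no novelty for it. Other borrowed ideas are credited where they are used.

\medskip
Throughout, $\|\cdot\|$ is the $L^2(P)$ norm, $\G_n=\sqrt n(\mathbb P_n-P)$, and $(u)_-=\min(u,0)$. Mutual information $I$ is measured in nats. The constant $C$ may change from line to line and never depends on $n$. Policy classes are pointwise measurable and estimators are measurable.

\section{$\alpha$-Expected Welfare and Randomized Policies}\label{sec:model}

We observe i.i.d.\ copies of $Z=(X,Y,A)\sim P$, where $A\in\{0,1\}$, $Y=Y(A)$, and $X$ takes values in a standard Borel space $\mathcal X$. Both $P$ and $\alpha\in(0,1)$ are fixed. Write $e_a(x)=\mathbb P(A=a\mid X=x)$.

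\begin{assumption}\label{as:model}
(1) $(Y(0),Y(1))$ is independent of $A$ given $X$. (2) $e_0,e_1\ge\kappa$ for some $\kappa\in(0,1/2)$. (3) $\E Y(a)^2<\infty$ for $a=0,1$.
\end{assumption}

Policies are maps $\pi:\mathcal X\to\{0,1\}$. To describe their limits, let $\mathcal R$ be the set of measurable $p:\mathcal X\to[0,1]$ with the weak topology of $L^2(P_X)$. This space is compact and metrizable. Let $Y(p)$ be the outcome when an independent lottery assigns treatment with probability $p(X)$, and let $F_p$ be its distribution function. The $\alpha$-expected welfare is $\W(p)=\alpha^{-1}\int_0^\alpha F_p^{-1}(t)\,dt$.

Put $\mu_a(x,\eta)=\E[(Y(a)-\eta)_-\mid X=x]$, $\tau=\mu_1-\mu_0$, and
\[
\V(p,\eta)=\eta+\frac1\alpha\E[\mu_0(X,\eta)+p(X)\tau(X,\eta)].
\]
By Rockafellar and Uryasev (2000) and Shapiro et al.\ (2021, Section 6.2), $\W(p)=\max_\eta\V(p,\eta)$, and the maximizers are the $\eta$ satisfying
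\begin{equation}\label{eq:quant}
\mathbb P(Y(p)<\eta)\le\alpha\le\mathbb P(Y(p)\le\eta).
\end{equation}
Fix a compact interval $\B$ containing every $F_p^{-1}(\alpha)$. One exists because $|Y(p)|\le|Y(0)|+|Y(1)|$. The function $\V$ is $\alpha^{-1}$-Lipschitz in $\eta$ and continuous on $\mathcal R\times\B$. Define
\[
\mathcal Q=\{(p,\eta)\in\mathcal R\times\B:\V(p,\eta)=\W(p)\},\qquad \W_{\rm FB}=\max_{p\in\mathcal R}\W(p).
\]
We call $\eta\in\B$ a first-best cutoff if $\V(p,\eta)=\W_{\rm FB}$ for some $p$.

\section{Debiased Estimation}\label{sec:est}

The doubly robust score of arm $a$ is
\[
\Gamma^a_\eta(Z)=\mu_a(X,\eta)+\frac{\one\{A=a\}}{e_a(X)}\big\{(Y-\eta)_--\mu_a(X,\eta)\big\}.
\]
Let $\gamma_\eta=\Gamma^1_\eta-\Gamma^0_\eta$ and $\Xi(\eta)=\|\gamma_\eta\|^2$. The quantities in \eqref{eq:fqx} are $\Xi=\sup_{\B}\Xi(\eta)$ and $\Xi^\dagger=\sup_{\B}\|\Gamma^0_\eta\|^2$. For $\theta=(\pi,\eta)\in\Theta_n=\Pi_n\times\B$, set
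\[
f_\theta=\pi\gamma_\eta+\Gamma^0_\eta,\qquad \V_n(\theta)=\eta+\alpha^{-1}\mathbb P_nf_\theta .
\]
Then $\E\V_n(\theta)=\V(\theta)$.

The feasible criterion $\widehat\V_n$ splits the sample into a fixed number of equal folds. On each fold it replaces $(\mu_a,e_a)$ by estimates computed from the other folds. The $\alpha$-EWM rule $\widehat\theta_n=(\widehat\pi_n,\widehat\eta_n)$ maximizes $\widehat\V_n$ over $\Theta_n$, up to a deterministic tolerance $\epsilon_n$. Its regret is $\Reg(\widehat\pi_n)=\V_n^*-\W(\widehat\pi_n)$, where $\V_n^*=\sup_{\Theta_n}\V=\sup_{\Pi_n}\W$.

\section{Asymptotic Upper Bounds on Regret}\label{sec:upper}

\subsection{Policy Classes and Their Limits}

\begin{assumption}\label{as:vc}
$\VC(\Pi_n)\le d_n$ for integers $d_n\ge1$ with $d_n=o(n)$.
\end{assumption}

Write $a_n=\sqrt{d_n/n}$. Let $\Theta_n(c)=\{\theta\in\Theta_n:\V(\theta)>\V_n^*-c\}$ be the set of $c$-optimal pairs.

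\begin{definition}[Limit Set]
$\mathcal L=\bigcap_{k\ge1}\overline{\bigcup_{n\ge k}\Theta_n(1/k)}$, with closures taken in $\mathcal R\times\B$.
\end{definition}

Thus $\mathcal L$ consists of the subsequential limits of asymptotically optimal pairs. It is nonempty and compact, and continuity of $\V$ gives $\mathcal L\subseteq\mathcal Q$. A limit can be randomized although every policy is deterministic. For example, rules that treat alternate cells of ever finer grids on $[0,1]$ converge to $p\equiv1/2$ when $X$ is uniform.

\subsection{Nuisance Estimators and a Preliminary Lemma}

\begin{assumption}\label{as:nuis}
$\epsilon_n=o(a_n)$, and $r_n=\sup_{\Theta_n}|\widehat\V_n-\V_n|$ satisfies $\E[r_n\wedge1]=o(a_n)$.
\end{assumption}

Lemma 4.1 of FQX states that $\E r_n=o(n^{-1/2})$ under the hypotheses of \eqref{eq:fqx}. Our results therefore cover their setting, with $d_n=\VC(\Pi_n)$. The next lemma gives a separate sufficient condition, which places no rate requirement on either estimator alone.

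\begin{lemma}\label{lem:nuis}
Let Assumptions \ref{as:model} and \ref{as:vc} hold. Suppose that on every fold $\widehat e_a\in[\kappa',1]$ and $\widehat\mu_a(x,\cdot)$ is $L$-Lipschitz, for constants $\kappa',L>0$. Suppose also that
\[
\E\|\widehat e_a-e_a\|^2\le\varepsilon_{e,n}^2,\qquad
\E\sup_{\eta\in\B}\|\widehat\mu_a(\cdot,\eta)-\mu_a(\cdot,\eta)\|^2\le\varepsilon_{\mu,n}^2,
\]
where $\varepsilon_{e,n}\to0$, $\varepsilon_{\mu,n}\to0$ and $\varepsilon_{e,n}\varepsilon_{\mu,n}=o(a_n)$. Then $\E r_n=o(a_n)$.
\end{lemma}

\subsection{The Regret Bound}

The bound is expressed through the functional
\begin{equation}\label{eq:Lambda}
\Lambda(p,\eta)=\int_0^\infty\inf_{0<u\le1}\Big\{\log\frac1u+\frac{s^2}{8}\,
\E\big[\gamma_\eta^2\min\{4p(1-p),\log_2(1+u)\}\big]\Big\}\frac{ds}{s^2},
\end{equation}
where $p=p(X)$. The following estimates make it easy to use. Let $\bar p=\min(p,1-p)$ and
\[
\lambda=\sqrt{2/\log2}\,\log(1+\sqrt2)=1.4971\ldots
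\]

\begin{lemma}\label{lem:Lambda}
(1) $\Lambda(p,\eta)\le\lambda\sqrt{\E[\gamma_\eta^2\one\{0<p<1\}]}$, with equality for $p\equiv1/2$.

(2) If $\E[\gamma_\eta^2p(1-p)]\le m$ and $\Xi(\eta)\le me^L$ with $L\ge\log4$, then
\[
\Lambda(p,\eta)\le\sqrt{2mL}\,\Big(1+\frac{2+\log L}{2L}\Big).
\]

(3) Let $D_j=\{2^{-2^{j+1}}<\bar p\le2^{-2^j}\}$ and $m_j=\E[\gamma_\eta^2\,\bar p\,\one_{D_j}]$. Then $\Lambda(p,\eta)\le3.1\sum_{j\ge0}2^{j/2}\sqrt{m_j}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:model}, \ref{as:vc} and \ref{as:nuis} hold. If $d_n\to\infty$, then
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\frac{\E[\Reg(\widehat\pi_n)]}{\sqrt{d_n/n}}
\le\frac1\alpha\sup_{(p,\eta)\in\mathcal L}\Lambda(p,\eta)\le\frac{3}{2\alpha}\sqrt\Xi .
\end{equation}
Whether or not $d_n\to\infty$, the left side is at most $\frac7{2\alpha}\sqrt{\Xi+\Xi^\dagger}$.
\end{theorem}

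The right side of \eqref{eq:fqx} is at least $102\sqrt\Xi/\alpha$, which is $68$ times the last term of \eqref{eq:main}. The middle term can be smaller still, because only people whose limiting assignment is random contribute to it.

Call $P$ \emph{non-exceptional} if $\E[\gamma_\eta^2\one\{\tau(X,\eta)=0\}]=0$ at every first-best cutoff $\eta$. This allows a zero effect for people whose outcome never falls below the cutoff.

\begin{corollary}\label{cor:zero}
Let Assumptions \ref{as:model}, \ref{as:vc} and \ref{as:nuis} hold with $d_n\to\infty$. Then $\E[\Reg(\widehat\pi_n)]=o(\sqrt{d_n/n})$ if either (1) $P$ is non-exceptional and $\V_n^*\to\W_{\rm FB}$, or (2) $\bigcup_n\Pi_n$ is relatively compact in $L^2(P_X)$.
\end{corollary}

\begin{example}[Trees and Networks]
On a fixed Euclidean space, decision trees of diverging depth approximate every policy in $L^1(P_X)$. So do ReLU networks of diverging width. Hence $\V_n^*\to\W_{\rm FB}$, and for non-exceptional $P$ the left side of \eqref{eq:fqx} is zero.
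\end{example}

\paragraph{Technical Comparison with FQX.}
FQX symmetrize and then chain over all of $\Theta_n$. We localize to weak neighborhoods of $\mathcal L$ and pass to a Gaussian process with error $o(\sqrt{d_n})$, so no constant is lost at these steps. Weak neighborhoods need not have small diameter. They do determine, approximately, the mean of every prior supported on them, and this suffices to control the information in a noisy observation of the policy. The integrand in \eqref{eq:Lambda} is the resulting information bound.

\section{Lower Bounds and the Dependence on $\alpha$}\label{sec:lower}

\subsection{Lower Bounds at a Given Distribution}

Call $c>0$ \emph{attained at} $(p,\eta)$ if, for every $d_n\to\infty$ with $d_n=o(n)$, there are finite classes $\Pi_n$ with $\VC(\Pi_n)\le d_n$ and $(p,\eta)\in\mathcal L$ such that $\E[\Reg(\widehat\pi_n)]/a_n\to c$ whenever Assumption \ref{as:nuis} holds. Let $g_1,g_2,\ldots$ be independent standard normal variables.

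\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:model} hold and let $P_X$ be atomless. Fix $(p,\eta)\in\mathcal Q$ with $\W(p)<\W_{\rm FB}$. A number $c>0$ is attained at $(p,\eta)$ in each of the following cases:

(1) $c<\Lambda(p,\eta)/8$;

(2) $p\equiv1/2$ and $c<\sqrt{\Xi(\eta)}$;

(3) $p\equiv1/m$ for an integer $m\ge2$, and $c<\sqrt{\Xi(\eta)/m}\;\E\max_{i\le m}g_i$.

\noindent More strongly, in each case $c/\alpha$ is attained at $(p,\eta)$.
\end{theorem}

By part (2), the coefficient $\lambda$ in the bound $\Lambda(1/2,\eta)/\alpha=\lambda\sqrt{\Xi(\eta)}/\alpha$ is within a factor of $3/2$ of an attained value. By Lemma \ref{lem:Lambda}(2), the threshold in part (3) is at least $(1-o(1))\Lambda(1/m,\eta)$ as $m\to\infty$.

Let $\mathsf C(P)$ be the supremum of the left side of \eqref{eq:main} over all classes and estimators that satisfy Assumptions \ref{as:vc} and \ref{as:nuis} with $d_n\to\infty$. It is the best constant, depending only on $P$ and $\alpha$, that can appear in such a bound.

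\begin{corollary}\label{cor:two}
If Assumption \ref{as:model} holds, $P_X$ is atomless and $P$ is non-exceptional, then
\[
\frac1{8\alpha}\sup_{\mathcal Q}\Lambda\le\mathsf C(P)\le\frac1\alpha\sup_{\mathcal Q}\Lambda .
\]
\end{corollary}

\subsection{Small Target Subpopulations}

For $q\in[2,\infty)$, let $\mathsf C_q(\alpha,\kappa)$ be the supremum of $\mathsf C(P)$ over distributions satisfying Assumption \ref{as:model} and $\E|Y(a)|^q\le1$ for $a=0,1$. Define $\mathsf C_{[0,1]}(\alpha,\kappa)$ in the same way for outcomes in $[0,1]$.

\begin{theorem}\label{thm:alpha}
Let $L=\log(1/\alpha)\ge2$.

(1) There are universal constants $c_o,C_o>0$ such that
\[
c_o\le\frac{\mathsf C_q(\alpha,\kappa)}{\sqrt{\min\{q,L\}/\kappa}\;\alpha^{-1/2-1/q}}\le C_o .
\]

(2) For bounded outcomes,
\[
\mathsf C_{[0,1]}(\alpha,\kappa)\le\sqrt{\frac{2L}{\kappa\alpha}}\Big(1+\frac{2+\log L}{2L}\Big),
\qquad\text{and}\qquad
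\lim_{\alpha\to0}\frac{\mathsf C_{[0,1]}(\alpha,\kappa)}{\sqrt{2L/(\kappa\alpha)}}=1
\]
uniformly in $\kappa$.
\end{theorem}

The order $1/\alpha$ in \eqref{eq:fqx} is thus correct only for $q=2$, and $1/\kappa$ can always be replaced by $1/\sqrt\kappa$. Part (2) gives the value $19$ quoted in the Introduction.

\section{Concluding Remarks}\label{sec:end}

The worst-case regret constant of $\alpha$-EWM is governed by the score noise among people on whom near-optimal policies keep disagreeing. Two limitations should be noted. Our lower bounds concern the $\alpha$-EWM rule, and are not minimax bounds over all procedures. Also, the leading constant is identified exactly only in the limits of small treatment probability and small $\alpha$. Closing the remaining universal factor in Corollary \ref{cor:two} is open.

\appendix
\section*{Appendix}

\section{Gaussian Widths}

For $\mathcal F\subset L^2(\nu)$, let $\omega_\nu(\mathcal F)$ be the supremum, over finite subsets, of the expected maximum of the centered Gaussian process with covariance $\int ff'\,d\nu$. Write $\omega=\omega_P$. By the Sudakov--Fernique inequality, an expected Gaussian maximum does not increase when all pairwise $L^2$ distances decrease.

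\begin{lemma}\label{lem:info}
Let $T\subset\mathbb R^m$ be finite and $G\sim N(0,I_m)$. Let $K(s)$ be the maximum of $I(U;sU+G)$ over $T$-valued $U$ independent of $G$. Then
\[
\E\max_{t\in T}\langle t,G\rangle\le\int_0^\infty K(s)s^{-2}\,ds .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\Phi(\beta)=\max_\mu\E\log\sum_t\mu(t)e^{\beta\langle t,G\rangle}$, the maximum being over probability vectors. The function $\Phi$ is convex, and $0\le\Phi(\beta)\le C\beta^2$ by Jensen's inequality. Also $\Phi(\beta)/\beta\to\E\max_t\langle t,G\rangle$ as $\beta\to\infty$. Hence
\[
\E\max_t\langle t,G\rangle=\int_0^\infty\{\beta\Phi'(\beta)-\Phi(\beta)\}\beta^{-2}\,d\beta .
\]
Fix a point $\beta$ of differentiability and a maximizer $\mu$. Let $\varphi(z)=\log\sum_t\mu(t)e^{\beta\langle t,z\rangle}$, which is convex. Given $G$, draw $U=t$ with probability $\mu(t)e^{\beta\langle t,G\rangle-\varphi(G)}$. By the first-order condition, $\E e^{\beta\langle t,G\rangle-\varphi(G)}$ is constant on the support of $\mu$, so it equals one and $U\sim\mu$. The envelope theorem now gives
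\[
\beta\Phi'(\beta)-\Phi(\beta)=\E[\beta\langle U,G\rangle-\varphi(G)]=I(U;G).
\]

\emph{Step 2.} We show that $I(U;G)\le K(\beta)$. The argument is modeled on the fact that contractions reduce information in Gaussian noise (Aishwarya and Li, 2025). Take standard normal vectors $G_1,G_2$, independent of each other and of $(U,G)$. Let
\[
O_1=\sqrt a\,G+G_1,\quad O_2=\sqrt b\,\beta U+G_2,\quad O=(O_1,O_2),\quad \mathcal I(a,b)=I(U;O).
\]
The I-MMSE identity (Guo, Shamai and Verd\'u, 2005) says that the derivative of information in the signal-to-noise ratio is half the minimum mean squared error. We apply it conditionally, using
\[
\mathcal I=I(U;O_1)+I(U;O_2\mid O_1)=I(U;O_2)+I(G;O_1\mid O_2)-I(G;O_1\mid U,O_2).
\]
With $M=\E[G\mid U,O]$, this yields
\[
\partial_b\mathcal I=\tfrac12\beta^2\,\E|U-\E[U\mid O]|^2,\qquad
\partial_a\mathcal I=\tfrac12\E|M-\E[M\mid O]|^2 .
\]
Both derivatives are continuous, since the posterior means are almost surely continuous in $(a,b)$ and bounded in $L^4$.

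We have $M=\zeta(\beta U+\sqrt a\,O_1)$, where $\zeta(x)$ is the mean of the density proportional to $\exp\{\langle x,z\rangle-\varphi(z)-(1+a)|z|^2/2\}$. The Jacobian of $\zeta$ is the covariance of this density. It is at most $(1+a)^{-1}I_m$ by the variance inequality of Brascamp and Lieb (1976). Thus $\zeta$ is $(1+a)^{-1}$-Lipschitz. Comparing conditional variances given $O$, we obtain $\partial_a\mathcal I\le(1+a)^{-2}\partial_b\mathcal I$.

Hence $\mathcal I(a,1/(1+a))$ is nonincreasing in $a$, and
\[
I(U;G+a^{-1/2}G_1)\le\mathcal I(a,1/(1+a))\le\mathcal I(0,1)\le K(\beta).
\]
Let $a\to\infty$ and use lower semicontinuity of mutual information.
\end{proof}

For a finite measure $\nu$ and a $[0,1]$-valued function $p$, put
\[
J_\nu(p,s)=\inf_{0<u\le1}\Big\{\log\frac1u+\frac{s^2}8\int\min\{4p(1-p),\log_2(1+u)\}\,d\nu\Big\}.
\]
With $\nu_\eta(D)=\E[\gamma_\eta^2\one\{X\in D\}]$, we have $\Lambda(p,\eta)=\int_0^\infty J_{\nu_\eta}(p,s)s^{-2}ds$.

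\begin{proof}[Proof of Lemma \ref{lem:Lambda}]
The argument applies to any finite measure $\nu$.

(1) Let $N=\nu\{0<p<1\}$. Then $J_\nu(p,s)\le\psi(s^2N/(8\log2))$, with equality for $p\equiv1/2$, where
\[
\psi(x)=\inf_{0<u\le1}\{\log(1/u)+x\log(1+u)\}.
\]
The minimizer is $u=1$ for $x\le2$ and $u=1/(x-1)$ otherwise. Accordingly $\psi'(x)$ equals $\log2$ or $\log\{x/(x-1)\}$. Integration by parts gives
\[
\int_0^\infty\frac{\psi(r^2)}{r^2}dr=2\sqrt2\log2+2\int_{\sqrt2}^\infty\log\frac{r^2}{r^2-1}\,dr=4\log(1+\sqrt2).
\]
Multiplying by $\sqrt{N/(8\log2)}$ gives $\lambda\sqrt N$.

(2) We may assume $m>0$. Let $s_0^2=2L/m$ and $x(s)=s^2me^L/(8\log2)$. Then $x(s_0)\ge1$ and $\log x(s_0)\le L+\log L-1$. For $s\le s_0$, the choice $u=1$ gives $J_\nu\le s^2m/2$. For $s>s_0$, the choice $u=1/x(s)$ gives $J_\nu\le1+\log x(s)$. The integral is therefore at most $ms_0/2+\{3+\log x(s_0)\}/s_0$, which implies the claim.

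(3) Taking $u=\prod_ju_j$ in the infimum shows that $J_\nu\le\sum_jJ_{\nu|D_j}$. Apply (2) to $\nu|D_j$ with $m=m_j$ and $L=2^{j+1}\log2$. The parenthesis in (2) is at most $1.84$ for $L\ge\log4$, and $1.84\sqrt{4\log2}<3.1$.
\end{proof}

The next proof compares a noisy channel with an erasure channel, an idea due to K\"orner and Marton (1977); see also Polyanskiy and Wu (2017). It then bounds entropy by Sauer's lemma, as in Haussler, Kearns and Schapire (1994).

\begin{lemma}\label{lem:width}
Let $\nu$ be finite. Let $\mathcal H$ be a class of binary functions with $\VC(\mathcal H)\le d$, where $d\ge1$, contained in a convex set $\mathcal O$ of $[0,1]$-valued functions. Then
\[
\omega_\nu(\mathcal H)\le\sqrt d\int_0^\infty\sup_{p\in\mathcal O}J_\nu(p,s)\frac{ds}{s^2}\le\lambda\Big(d\int d\nu\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may take $\mathcal H$ finite. It generates a finite partition, with cells of mass $w_j$. Let $U$ be a random member of $\mathcal H$, with value $U_j$ on cell $j$ and mean $p\in\mathcal O$. Put $O_j=s\sqrt{w_j}U_j+g_j$. By Lemma \ref{lem:info} and a change of variables, the first inequality follows from $I(U;O)\le d\,J_\nu(p,s/\sqrt d)$, which we now prove.

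For any set $D$ of cells, conditional independence gives $I(U;O)\le I(U;O_D)+I(U;O_{D^c})$. The Gaussian capacity bound gives
\[
I(U;O_{D^c})\le\tfrac12s^2\sum_{j\notin D}w_jp_j(1-p_j).
\]

Let $\mathsf h$ be the binary entropy. The series $\log2-\mathsf h((1+x)/2)=\sum_{k\ge1}x^{2k}/\{2k(2k-1)\}$ is at most $x^2\log2$. Hence $\mathsf h(b)\ge4b(1-b)\log2$. So for any Bernoulli$(b)$ input, $O_j$ carries information at most
\[
\min\{\mathsf h(b),\,s^2w_jb(1-b)/2\}\le t_j\mathsf h(b),\qquad t_j=1\wedge\frac{s^2w_j}{8\log2}.
\]
The right side is the information in an observation that reveals $U_j$ with probability $t_j$ and is blank otherwise. Replace the $O_j$, $j\in D$, by such observations one at a time. Given the other observations, $U_j$ is still Bernoulli, so by the chain rule no replacement lowers the total information.

Let $S$ be the random set of revealed cells. By Sauer's lemma, $U_S$ takes at most $\sum_{i\le d}\binom{|S|}{i}\le u^{-d}(1+u)^{|S|}$ values given $S$, for every $u\in(0,1]$. Therefore
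\[
I(U;O_D)\le d\log\frac1u+\frac{s^2}8\log_2(1+u)\sum_{j\in D}w_j .
\]
Optimizing over $D$ and $u$ proves the claim. The second inequality follows from $J_\nu(p,s)\le J_\nu(1/2,s)$ and the computation in Lemma \ref{lem:Lambda}(1).
\end{proof}

\section{Proofs of the Upper Bounds}

A class $\Pi$ with $\VC(\Pi)\le d$, $d\ge1$, has $L^2(Q)$ covering numbers at most $(C/\varepsilon)^{2d}$ for every probability measure $Q$. Consequently,
\begin{equation}\label{eq:max}
\E\sup_{\pi\in\Pi}|\G_n(\pi\xi)|^2\le Cd\|\xi\|^2\qquad\text{for all }\xi\in L^2(P);
\end{equation}
see van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1).

Suppose that $\eta\mapsto\xi_\eta(z)$ is $L$-Lipschitz for every $z$. Write $\xi_{\eta'}-\xi_\eta=\int_\eta^{\eta'}\dot\xi_t\,dt$ with $|\dot\xi_t|\le L$. The Cauchy--Schwarz inequality and \eqref{eq:max} give
\begin{equation}\label{eq:mod}
\E\sup_{\pi,\,|\eta-\eta'|\le\delta}|\G_n(\pi\xi_{\eta'}-\pi\xi_\eta)|^2
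\le\delta\int_{\B}\E\sup_\pi|\G_n(\pi\dot\xi_t)|^2dt\le CL^2\delta d .
\end{equation}
The scores $\Gamma^a_\eta$ are $(1+2/\kappa)$-Lipschitz in $\eta$. So \eqref{eq:mod} also controls the increments of $f_{\pi,\eta}$ in $\eta$, and
\begin{equation}\label{eq:global}
\E\sup_{\theta\in\Pi\times\B}|\G_nf_\theta|^2\le Cd .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:nuis}]
Fix a fold and condition on the other folds. The error in the score of arm $a$ is
\[
\Delta^a_\eta=(\widehat\mu_a-\mu_a)\Big(1-\frac{\one\{A=a\}}{\widehat e_a}\Big)
+\one\{A=a\}\Big(\frac1{\widehat e_a}-\frac1{e_a}\Big)\{(Y-\eta)_--\mu_a\}.
\]
We must bound the fold average of $\pi\Delta^1_\eta+(1-\pi)\Delta^0_\eta$. Since $\E[\Delta^a_\eta\mid X]=(\widehat\mu_a-\mu_a)(\widehat e_a-e_a)/\widehat e_a$, the supremum of its absolute mean has expectation at most $C\varepsilon_{e,n}\varepsilon_{\mu,n}=o(a_n)$.

The function $\Delta^a_\eta$ is $C$-Lipschitz in $\eta$. Let $E$ be a finite $\delta$-net of $\B$. By \eqref{eq:max} and \eqref{eq:mod}, the centered average has expected supremum at most
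\[
Ca_n\Big(\sqrt\delta+\sum_{a}\sum_{\eta\in E}\E\|\Delta^a_\eta\|\Big).
\]
For fixed $\eta$, write $\sigma^2(X)=\Var((Y(a)-\eta)_-\mid X)$, which is integrable. For every $M$,
\[
\E\|\Delta^a_\eta\|^2\le C\big(\varepsilon_{\mu,n}^2+M\varepsilon_{e,n}^2+\E[\sigma^2\one\{\sigma^2>M\}]\big).
\]
Thus $\E\|\Delta^a_\eta\|\to0$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let Assumption \ref{as:vc} hold. Fix $\xi_j,\zeta_j\in L^2(P)$ for $j\le k$. Let $\Pi_{n,j}\subseteq\Pi_n$, not all empty, and $\mathcal F_n=\bigcup_j\{\pi\xi_j+\zeta_j:\pi\in\Pi_{n,j}\}$. Then
\[
\E\sup_{f\in\mathcal F_n}\G_nf\le\omega(\mathcal F_n)+o(\sqrt{d_n}).
\]
\end{lemma}

\begin{proof}
Changing each $\xi_j$ and $\zeta_j$ by at most $\varepsilon$ in norm changes both expected suprema by at most $Ck\varepsilon\sqrt{d_n}$, by \eqref{eq:max} and Lemma \ref{lem:width}. We may therefore assume that these functions are bounded.

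Replace each $\Pi_{n,j}$ by a $\delta$-net of itself in $L^2(P_X)$. This leaves $N$ functions, with $\log N\le Cd_n\log(e/\delta)$. The resulting differences have norm at most $C\delta$ and uniform covering numbers at most $(C/\varepsilon)^{4d_n}$. By Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), the replacement costs at most
\[
C\big\{\delta\sqrt{d_n\log(e/\delta)}+d_n\log(e/\delta)/\sqrt n\big\}.
\]

For the $N$ remaining functions we use the smooth maximum, following Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Write the empirical process as $S=n^{-1/2}\sum_iV_i$, where $V_i\in\mathbb R^N$ is centered and $|V_i|_\infty\le C$. Let $T$ be an independent Gaussian vector with the same covariance, and let $V'$ be an independent copy of $V_1$. The function $F(x)=\beta^{-1}\log\sum_le^{\beta x_l}$ is within $\beta^{-1}\log N$ of $\max_lx_l$. The absolute values of its third partial derivatives sum to at most $6\beta^2$.

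For $U_t=\sqrt t\,S+\sqrt{1-t}\,T$, Gaussian integration by parts gives
\[
\frac d{dt}\E F(U_t)=\frac12\sum_i\E\Big[\frac{\langle\nabla F(U_t),V_i\rangle}{\sqrt{tn}}-\frac{\nabla^2F(U_t)[V',V']}{n}\Big].
\]
Expand the $i$th summand around $U_t-\sqrt{t/n}\,V_i$, which is independent of $V_i$ and $V'$. The gradient term has mean zero, the Hessian terms cancel in expectation, and the remainder is at most $C\beta^2n^{-3/2}$. Hence
\[
\E\max_lS_l\le\E\max_lT_l+\beta^{-1}\log N+C\beta^2/\sqrt n .
\]
With $\beta=\sqrt{d_n}(n/d_n)^{1/6}$, both errors are $o(\sqrt{d_n})$ for fixed $\delta$. Centering reduces distances, so $\E\max_lT_l\le\omega(\mathcal F_n)$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: localization.} Choose $\theta_n^*\in\Theta_n(1/n)$. The variable $R_n=\V_n^*-\V(\widehat\theta_n)$ is bounded by a constant, and
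\[
\Reg(\widehat\pi_n)\le R_n\le\frac{\G_n(f_{\widehat\theta_n}-f_{\theta_n^*})}{\alpha\sqrt n}+2r_n+\epsilon_n+\frac1n .
\]
Fix $c\in(0,1)$. Consider the event that $r_n\le c/8$ and $\sup_{\Theta_n}|\G_nf_\theta|\le\alpha c\sqrt n/8$. By Assumption \ref{as:nuis} and \eqref{eq:global}, its complement has probability $o(a_n)+O(a_n^2)=o(a_n)$. On the event, $\widehat\theta_n\in\Theta_n(c)$ for large $n$. The supremum of $\G_n(f_\theta-f_{\theta_n^*})$ over $\Theta_n(c)$ is nonnegative, and $\E\G_nf_{\theta_n^*}=0$. Therefore
\begin{equation}\label{eq:local}
\alpha\sqrt n\,\E[\Reg(\widehat\pi_n)]\le\E\sup_{\Theta_n(c)}\G_nf_\theta+o(\sqrt{d_n}).
\end{equation}

\emph{Step 2: weak neighborhoods.} Fix $(p,\eta)\in\mathcal L$ and $\delta>0$. For each $u$, the integral in $J_{\nu_\eta}(\cdot,s)$ is concave and norm continuous on $\mathcal R$, hence weakly upper semicontinuous. The infimum over $u$ inherits upper semicontinuity. Along a decreasing base of convex open neighborhoods $\mathcal O$ of $p$, it follows that $\sup_{\mathcal O}J_{\nu_\eta}(\cdot,s)\downarrow J_{\nu_\eta}(p,s)$. These suprema are dominated by $J_{\nu_\eta}(1/2,s)$. By dominated convergence and Lemma \ref{lem:width}, some such $\mathcal O$ satisfies, for all $n$,
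\begin{equation}\label{eq:nbhd}
\omega(\{f_{\pi,\eta}:\pi\in\Pi_n\cap\mathcal O\})=\omega_{\nu_\eta}(\Pi_n\cap\mathcal O)\le\{\Lambda(p,\eta)+\delta\}\sqrt{d_n}.
\end{equation}
Empty classes are ignored.

\emph{Step 3: growing dimension.} Cover $\mathcal L$ by finitely many of the sets $\mathcal O_j\times(\eta_j-\delta,\eta_j+\delta)$, $j\le k$, from Step 2. Since $\mathcal L$ is a decreasing intersection of compact sets, the cover contains $\Theta_n(c)$ for some $c>0$ and all large $n$. Let $\mathcal F_{n,j}=\{f_{\pi,\eta_j}:\pi\in\Pi_n\cap\mathcal O_j\}$. By \eqref{eq:mod} and Lemma \ref{lem:gauss}, the right side of \eqref{eq:local} is at most
\[
\omega\Big(\bigcup_j\mathcal F_{n,j}\Big)+C\sqrt{\delta d_n}+o(\sqrt{d_n}).
\]
The variance of a Gaussian maximum is at most the largest individual variance. Hence the first term is at most $\max_j\omega(\mathcal F_{n,j})+k\sup_\theta\|f_\theta\|$. Apply \eqref{eq:nbhd}, divide by $\sqrt{d_n}\to\infty$, and let $\delta\to0$. This proves the first inequality in \eqref{eq:main}. The second is Lemma \ref{lem:Lambda}(1).

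\emph{Step 4: arbitrary dimension.} Using a $\delta$-net of $\B$ in place of the cover, the same argument bounds the right side of \eqref{eq:local} by $\omega(\{f_\theta:\theta\in\Theta_n\})+o(\sqrt{d_n})$. We compare the scores with a single class of sets.

Define a measure $\nu$ on points $z=(x,a,y,y',i)$ as follows. The coordinate $x$ has law $P_X$, and $a\in\{0,1\}$ and $i\in\{1,2\}$ carry counting measure. The coordinates $y,y'$ are independent draws of $Y(a)$ given $X=x$. Let
\[
\phi_\eta(z)=|\mu_a(x,\eta)|\ \text{ if }i=1,\qquad
\phi_\eta(z)=\frac{|y\wedge\eta-y'\wedge\eta|}{\sqrt{2e_a(x)}}\ \text{ if }i=2 .
\]
Both expressions are nondecreasing in $\eta$, and $\int\phi_\eta^2d\nu=\|\Gamma^0_\eta\|^2+\|\Gamma^1_\eta\|^2$. Put $S_\theta=\{(z,v):\pi(x)=a,\ 0<v\le\phi_\eta(z)^2\}$. We claim that
\[
\|f_\theta-f_{\theta'}\|^2\le\int\big(\one\{\pi(x)=a\}\phi_\eta-\one\{\pi'(x)=a\}\phi_{\eta'}\big)^2d\nu
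\le(\nu\times\mathrm{Leb})(S_\theta\triangle S_{\theta'}).
\]
To see this, split $f_\theta-f_{\theta'}$ into its mean given $X$ and the two orthogonal residuals, one for each arm. The mean part is bounded by the $i=1$ integral because $\mu_0,\mu_1\le0$. The residual parts equal the $i=2$ integral. Indeed, a variance is half the mean squared difference of two independent copies, and $y\wedge\eta-y'\wedge\eta$ does not change sign with $\eta$. The last inequality uses $(b-b')^2\le|b^2-b'^2|$ for $b,b'\ge0$.

The sets $S_\theta$ have VC dimension at most $d_n+1$. Suppose they shatter $d_n+2$ points. The sets $\{0<v\le\phi_\eta^2\}$ are nested, so one of the points lies in such a set only if all the points do. The patterns containing that point show that the sets $\{\pi(x)=a\}$ shatter the other $d_n+1$ points. This contradicts $\VC(\Pi_n)\le d_n$.

All the $S_\theta$ lie in one set of measure at most $\Xi^\dagger+(\sqrt\Xi+\sqrt{\Xi^\dagger})^2\le\frac{3+\sqrt5}2(\Xi+\Xi^\dagger)$. By Sudakov--Fernique, Lemma \ref{lem:width} and $d_n+1\le2d_n$,
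\[
\omega(\{f_\theta:\theta\in\Theta_n\})\le\lambda\sqrt{(3+\sqrt5)\,d_n(\Xi+\Xi^\dagger)}\le\tfrac72\sqrt{d_n(\Xi+\Xi^\dagger)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zero}]
Let $(p,\eta)\in\mathcal L$. In case (1), $\V(p,\eta)=\W_{\rm FB}$, so $p=\one\{\tau(X,\eta)>0\}$ almost surely on $\{\tau(X,\eta)\ne0\}$. In case (2), $p$ is a norm limit of binary functions and hence binary. In both cases Lemma \ref{lem:Lambda}(1) gives $\Lambda(p,\eta)=0$.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}

A \emph{template} for $p$ consists of measurable functions $\rho_1,\ldots,\rho_m\ge0$ with $\sum_i\rho_i=1$, and a set $H\subseteq\{0,1\}^m$ with $\sum_ih_i\rho_i=p$ for every $h\in H$. Its width is
\[
\omega_H=\E\max_{h\in H}\sum_i\sqrt{w_i}\,g_ih_i,\qquad w_i=\E[\rho_i(X)\gamma_\eta^2].
\]

\begin{lemma}\label{lem:template}
In the setting of Theorem \ref{thm:lower}, take a template for $p$ with $\VC(H)\le k$, where $k\ge1$. Every positive $c<\omega_H/(\alpha\sqrt k)$ is attained at $(p,\eta)$.
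\end{lemma}

\begin{proof}
The class will contain many policies with welfare close to $\W(p)$, and one policy that is better by $ca_n$ but is not selected. It suffices to consider large $n$.

\emph{Construction.} Let $b=\lfloor(d_n-1)/k\rfloor$ and $M_n=(n/b)^{1/4}$. Let $E_n$ be a finite $1/n$-net of $\B$ containing $\eta$. Consider the finitely many integrable functions
\[
\tau(X,\eta')\ \ (\eta'\in E_n),\qquad\E[\gamma_\eta^2\mid X],\qquad\E[\gamma_\eta^2\one\{|\gamma_\eta|>M_n\}\mid X].
\]
Since $P_X$ is atomless, the purification theorem of Dvoretzky, Wald and Wolfowitz (1951) gives a partition $(C_{li})_{l\le b,\,i\le m}$ of $\mathcal X$ with $\E[\one_{C_{li}}\phi]=\E[\rho_i\phi]/b$ for each listed function $\phi$.

Let $\Pi_n'$ consist of the policies $\sum_{l,i}h^{(l)}_i\one_{C_{li}}$ with $h^{(1)},\ldots,h^{(b)}\in H$. Then $\VC(\Pi_n')\le bk$. Each $\pi\in\Pi_n'$ has $\V(\pi,\cdot)=\V(p,\cdot)$ on $E_n$, so
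\[
\V(\pi,\eta)=\W(p)\le\W(\pi)\le\W(p)+1/(\alpha n).
\]
By continuity of $\W$ on the segment from $p$ to a first-best policy, some $p_n$ has $\W(p_n)=\W(p)+ca_n$. Purifying $p_n$ gives a policy $\pi_n^*$ with $|\W(\pi_n^*)-\W(p_n)|\le1/(\alpha n)$. Set $\Pi_n=\Pi_n'\cup\{\pi_n^*\}$. Then $\VC(\Pi_n)\le bk+1\le d_n$.

We also add to the list above the first $n$ members of a dense sequence in $L^2(P_X)$. Members of $\Pi_n'$ then converge weakly to $p$, so $(p,\eta)\in\mathcal L$.

\emph{Size of the noise.} Let $T_l=\sqrt b\,(\G_n(\one_{C_{li}}\gamma_\eta))_{i\le m}$. Its covariance is $\mathrm{diag}(w)+O(1/b)$. For each $\varepsilon>0$ and large $n$,
\[
b\sum_i\E\big[\one_{C_{li}}\gamma_\eta^2\one\{|\gamma_\eta|>\varepsilon\sqrt{n/b}\}\big]\le\E\big[\gamma_\eta^2\one\{|\gamma_\eta|>M_n\}\big]\to0 .
\]
By the Lindeberg--Feller theorem, $T_{l_n}$ converges in law to $N(0,\mathrm{diag}(w))$ along every sequence $l_n\le b$. These vectors are bounded in $L^2$, so $\E\max_h\langle h,T_l\rangle\to\omega_H$ uniformly in $l$. Thus
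\[
S_n:=\max_{\pi\in\Pi_n'}\G_n(\pi\gamma_\eta)=b^{-1/2}\sum_l\max_h\langle h,T_l\rangle
\]
has mean $(\omega_H+o(1))\sqrt{d_n/k}$. The Efron--Stein inequality gives $\Var(S_n)\le2\Xi(\eta)$.

\emph{Conclusion.} We have $r_n=o_P(a_n)$ and $d_n\to\infty$. Therefore
\[
\max_{\pi\in\Pi_n'}\widehat\V_n(\pi,\eta)=\W(p)+\Big(\frac{\omega_H}{\alpha\sqrt k}+o_P(1)\Big)a_n .
\]
By \eqref{eq:global} applied to the class $\{\pi_n^*\}$,
\[
\sup_{\eta'}\widehat\V_n(\pi_n^*,\eta')=\W(p)+(c+o_P(1))a_n .
\]
Hence $\widehat\pi_n\in\Pi_n'$ with probability tending to one. The regret is $ca_n+O(1/n)$ on that event and zero otherwise.
\end{proof}

We will use the bound
\begin{equation}\label{eq:gmax}
\E\max_{i\le2^k}g_i\ge\sqrt{k/\pi},
\end{equation}
in which $\pi$ is the circle constant. It follows by Sudakov--Fernique comparison with the process $k^{-1/2}\sum_{l\le k}g_{l,\sigma_l}$ indexed by $\sigma\in\{0,1\}^k$.

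\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:template} and $\alpha<1$, it suffices in each case to find a template with $\omega_H/\sqrt k>c$.

(1) The template is a tree, as in Derrida's (1985) generalized random energy model. Take $D_j$ and $m_j$ from Lemma \ref{lem:Lambda}(3), and fix $J$. Below the root, level $j=0,\ldots,J$ has $2^{2^j}$ nodes. The branching number into level $0$ is $2$, and into level $j\ge1$ it is $2^{2^{j-1}}$. The members of $H$ are indexed by paths from the root to a leaf.

A node at level $j$ has two coordinates, with shares $\bar p\one_{D_j}\one\{p\le1/2\}$ and $\bar p\one_{D_j}\one\{p>1/2\}$. Their labels are $(1,0)$ if the node is on the path and $(0,1)$ otherwise. These shares are feasible because $2^{2^j}\bar p\le1$ on $D_j$. The unused share of $D_j$ gets the fixed label $\one\{p>1/2\}$. Outside $\bigcup_{j\le J}D_j$, shares $p$ and $1-p$ get the fixed labels $1$ and $0$.

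Every path then satisfies $\sum_ih_i\rho_i=p$. The sets of paths through two nodes are nested or disjoint, so $\VC(H)\le1$. Apart from a centered term common to all paths, the Gaussian sum for a path adds independent node variables, with law $N(0,m_j)$ at level $j$. Choose the best child at each level and apply \eqref{eq:gmax}. This gives
\[
\omega_H\ge(2\pi)^{-1/2}\sum_{j\le J}2^{j/2}\sqrt{m_j}.
\]
Let $J\to\infty$, and use Lemma \ref{lem:Lambda}(3) and $3.1\sqrt{2\pi}<8$.

(2) Use $2m$ equal shares. Let $H$ consist of the vectors $(h,1-h)$, where $h\in\{0,1\}^m$ has at most $k$ runs of ones. Then $\VC(H)\le2k$. For a Brownian motion $B$, let $N_k(t)$ be the largest sum of increments over $k$ nonoverlapping subintervals of $[0,t]$. As $m\to\infty$ along powers of two, $\omega_H\uparrow\sqrt{\Xi(\eta)}\,\E N_k(1)$. It remains to show that $\liminf_k\E N_k(1)/\sqrt{2k}\ge1$.

We use the alternating extrema of Neveu and Pitman (1989). Let $t_0=0$. Let $s_i$ be the first time after $t_{i-1}$ at which $B$ is one unit above its minimum since $t_{i-1}$. Let $t_i$ be the first time after $s_i$ at which $B$ is one unit below its maximum since $s_i$. By L\'evy's theorem, the waiting times are i.i.d.\ with the law of the exit time from $[-1,1]$, which has mean one.

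The increment from the $i$th minimum to the $i$th maximum is $2+B_{t_i}-B_{s_i}$. These increments are i.i.d.\ with mean two. By the law of large numbers, $\mathbb P\{N_k(2k(1+\varepsilon))\ge2k(1-\varepsilon)\}\to1$ for each $\varepsilon>0$. Brownian scaling and $N_k\ge0$ complete the argument.

(3) Use $m$ equal shares, and let $H$ be the set of unit vectors, for which $\VC(H)=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
The upper bound follows from Theorem \ref{thm:upper} and $\mathcal L\subseteq\mathcal Q$. Pairs in $\mathcal Q$ with $\W(p)=\W_{\rm FB}$ have $\Lambda=0$, as in the proof of Corollary \ref{cor:zero}. Theorem \ref{thm:lower}(1) applies to all other pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alpha}]
\emph{Upper bounds.} Fix $(p,\eta)\in\mathcal Q$ and put $S_a=\max\{\eta-Y(a),0\}$. Since $\tau^2\le\mu_0^2+\mu_1^2$,
\begin{equation}\label{eq:v}
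\E[\gamma_\eta^2\mid X]=\tau^2+\sum_a\frac{\Var(S_a\mid X)}{e_a}\le\frac1\kappa\E[S_0^2+S_1^2\mid X].
\end{equation}
By \eqref{eq:quant},
\begin{equation}\label{eq:tail}
\sum_a\E[\bar p\,\one\{S_a>0\}]\le\mathbb P(Y(p)<\eta)\le\alpha .
\end{equation}

For outcomes in $[0,1]$, we have $\eta\le1$ and $S_a\le1$. Hence $\E[\gamma_\eta^2p(1-p)]\le\alpha/\kappa$, and $\Xi(\eta)\le1+1/\{4\kappa(1-\kappa)\}\le1/\kappa$. Lemma \ref{lem:Lambda}(2) and Theorem \ref{thm:upper} give the upper bound in part (2).

With $q$ moments, $\E|Y(p)|^q\le2$ and $\mathbb P(Y(p)\ge\eta)\ge1/2$. So $\eta\le2$ and $\E S_a^q\le3^q$. H\"older's inequality and \eqref{eq:tail} give
\[
\E[S_a^2\bar p\one_{D_j}]\le\E[S_a^q\bar p\one_{D_j}]^{2/q}\alpha^{1-2/q}\le9\cdot2^{-2^{j+1}/q}\alpha^{1-2/q}.
\]
By \eqref{eq:v} and Lemma \ref{lem:Lambda}(3),
\[
\Lambda(p,\eta)\le3.1\sqrt{18/\kappa}\,\alpha^{1/2-1/q}\sum_j2^{j/2}2^{-2^j/q}.
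\]
The sum is at most a universal multiple of $\sqrt q$. If $q>L$, use this bound with $L$ in place of $q$, and note that $\alpha^{-1/L}=e$. Theorem \ref{thm:upper} now gives the upper bound in part (1).

\emph{Lower bounds.} Let $X$ be uniform on $[0,1]$ and independent of the potential outcomes, and let $e_1\equiv\kappa$. Take $p\equiv1/m$.

For part (1), let $k=\min\{\lfloor q\rfloor,\lfloor\log_2(1/(2\alpha))\rfloor\}$, $m=2^k$ and $r=m\alpha\le1/2$. Let $Y(0)=0$. Let $Y(1)=-r^{-1/q}$ with probability $r$, and $Y(1)=0$ otherwise. Then $(p,0)\in\mathcal Q$ and $\W(p)<0=\W_{\rm FB}$. Also $\Xi(0)\ge r^{1-2/q}/(2\kappa)$. Theorem \ref{thm:lower}(3), inequality \eqref{eq:gmax} and $m^{-1/q}\ge1/2$ give
\[
\mathsf C_q(\alpha,\kappa)\ge\tfrac12\sqrt{k/(2\pi\kappa)}\,\alpha^{-1/2-1/q}.
\]
Since $L\ge2$, the integer $k$ is at least a universal multiple of $\min\{q,L\}$.

For part (2), let $r=1/L$ and $m=\lceil r/\alpha\rceil$. Let $Y(0)=1$, and let $Y(1)$ be binary with $\mathbb P(Y(1)=0)=r$. Then $(p,1)\in\mathcal Q$, $\W(p)<1=\W_{\rm FB}$, and $\Xi(1)\ge r(1-r)/\kappa$. Theorem \ref{thm:lower}(3) gives
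\[
\mathsf C_{[0,1]}(\alpha,\kappa)\ge\frac1\alpha\sqrt{\frac{r(1-r)}{\kappa m}}\;\E\max_{i\le m}g_i .
\]
As $\alpha\to0$, we have $r\to0$, $r/m\sim\alpha$ and $\E\max_{i\le m}g_i\sim\sqrt{2\log m}\sim\sqrt{2L}$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aishwarya, G. and Li, D. (2025). The Kneser--Poulsen phenomena for entropy. \emph{Int. Math. Res. Not.}

Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica}, 89, 133--161.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 366--389.

Burgh, J. and Melo, E. (2026). Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617.

Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. Preprint.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41, 2786--2819.

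Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.}, 42, 1564--1597.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.}, 46, 401--407.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1, 59--74.

Fan, Y., Qi, Y. and Xu, G. (2025). Policy learning with $\alpha$-expected welfare. arXiv:2505.00256.

Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 1261--1282.

Hanneke, S., Larsen, K. G. and Zhivotovskiy, N. (2024). Revisiting agnostic PAC learning. arXiv:2407.19777.

Haussler, D., Kearns, M. and Schapire, R. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning}, 14, 83--113.

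\emph{Information, estimation and the sub-Gaussian comparison theorem.} Preprint, arXiv:2612.31552.

\emph{Integrated minimum mean-square error and entropic optimal transport.} Preprint, arXiv:2612.49174.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86, 591--616.

K\"orner, J. and Marton, K. (1977). Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

Liu, J. (2026). Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.

Luedtke, A. and Chambaz, A. (2020). Performance guarantees for policy learning. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 56, 2162--2188.

Mathiasen, M. E., Qian, J. and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

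Mulumudi, D. K., Manupriya, P., Aminian, G. and Raj, A. (2026). On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053.

Neveu, J. and Pitman, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. \emph{S\'eminaire de Probabilit\'es XXIII}, 239--247.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer.

Qi, Z., Pang, J.-S. and Liu, Y. (2023). On robustness of individualized decision rules. \emph{J. Amer. Statist. Assoc.}, 118, 2143--2157.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{J. Risk}, 2, 21--42.

Shapiro, A., Dentcheva, D. and Ruszczy\'nski, A. (2021). \emph{Lectures on Stochastic Programming}. SIAM.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

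Wan, Y., Li, Y. and Wu, X. (2026). Pessimistic offline policy learning under general risk functionals: A distributional approach. arXiv:2605.15620.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
\par\endgroup

\end{document}
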